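\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newenvironment{pf}[1]{\par\medskip\noindent{\it Proof of #1}:\ }{\ $\Box$\par\medskip}

\begin{document}

\title{Asymptotics for the convergence rate of backfitting\\ in penalized additive $B$-spline regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast backfitting forgets its initial value when a bivariate additive model with random design is fitted by penalized $B$-splines. The number of knots may grow at any rate. Apart from some borderline cases, the contraction factor converges in probability to $\max(\rho,\Theta)^2$. Here $\rho$ is the maximal correlation of the covariates, and $\Theta$ is a constant produced by a few observations that lie in gaps of both marginal samples. The formula gives thresholds with exact constants. For cubic regression splines and uniform marginals, the limit is $\rho^2$ up to $8n/\log n$ knots and is $1$ beyond, although the marginal Gram matrices are already singular beyond $4n/\log n$ knots. For denser knots and for smoothing splines, the limit has an explicit continuous phase transition in the smoothing parameter.
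\end{abstract}

{\it key words:} Additive model; Backfitting algorithm; Concurvity; Maximal correlation; Penalized spline; Sparse random graph.

\section{Introduction}

An additive model explains a response by a sum of univariate functions of the covariates. With two covariates it reads
$$
y_i=f_1(x_{i1})+f_2(x_{i2})+\varepsilon_i,\qquad i=1,\dots,n .
$$
It is commonly fitted by backfitting, which smooths the partial residuals against each covariate in turn. In the long run, each sweep multiplies the influence of the initial value by a factor $r_n$ that depends on the design. This factor is the subject of the present paper.

Buja et al.\ (1989) and Ansley and Kohn (1994) proved convergence of backfitting for a fixed design. At the population level the algorithm alternates two conditional expectations, and its factor is $\rho^2$, the squared maximal correlation of the covariates; see Breiman and Friedman (1985). For kernel smoothers, Mammen et al.\ (1999) established geometric convergence of smooth backfitting, and Xia (2009) proved convergence of ordinary bivariate backfitting when the bandwidth $h$ satisfies $nh/\log n\to\infty$.

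For penalized $B$-splines with $K_n=o(n^{1/2})$ knots, Proposition 1 of Yoshida and Naito (2011) asserts that the influence of the initial value after $\ell$ sweeps is $O_P(K_n^{-2\ell+1})$. Their argument treats the cross-product of the two design matrices as a band matrix, which it is not. We shall see that $r_n\to\rho^2$ in their range, so that the assertion fails. Their proposition does, however, raise the question of how the factor depends on the number of knots and on the penalty.

Existing results give sufficient conditions for the population value to be the limit. Burman (1991) studied spline estimators of optimal transformations. For unpenalized splines, $r_n\to\rho^2$ follows from concentration of the Gram matrix when $K_n\log n/n\to0$; see Huang (2003) and Chen and Christensen (2015). Since $\sqrt{r_n}$ is a penalized canonical correlation, the work of Fukumizu et al.\ (2007) is also relevant. They proved consistency of kernel canonical correlation when the penalty per observation is of larger order than $n^{-1/3}$. To our knowledge, neither the point at which the population value is lost nor the limit after that point has been found for spline smoothers.

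The closest results concern random graphs. With step functions and no penalty, the design is a random bipartite graph and $r_n$ is determined by its normalized Laplacian. Hoffman et al.\ (2021) showed that the nontrivial spectrum of the normalized Laplacian of an Erd\H{o}s--R\'enyi graph concentrates down to half the connectivity threshold, where vertices of low degree start to be adjacent. Ducatez and Rivier (2023) showed that the spectral gap of the combinatorial Laplacian below the connectivity threshold is determined by small trees. We take from these papers the idea of separating a regular part from a forest of sparse places. For the regular part we use a theorem of Le et al.\ (2017), which extends Feige and Ofek (2005). For splines the sparse places are intervals, they carry function spaces coupled to their surroundings by the penalty, and they compete with the dependence between the covariates.

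Our aim is to find the limit of $r_n$ with no upper restriction on $K_n$. We show that it is $\max(\rho,\Theta)^2$, where $\Theta$ solves a variational problem over finite trees of gaps, and we solve that problem in the main cases. For a penalty of order $m$ and dense knots, the transition occurs when the penalty per observation is of order $(\log n)^{2m-1}/n^{2m}$. The equivalent bandwidth is then of order $(\log n)^{1-1/(2m)}/n$, below the usual limit $\log n/n$.

Section 2 fixes the model and defines $r_n$. Section 3 states the results, and Section 4 evaluates them for cubic splines. Section 5 discusses what remains open. The Appendix contains the proofs.

\section{Model setting}

\subsection{Bivariate additive spline model}

Divide $(0,1]$ into $K=K_n$ equal \emph{cells}. For $k=-p+1,\dots,K$, let $B_k$ be the $B$-spline of degree $p\ge0$ with knots in $K^{-1}\mathbb Z$ and support $[(k-1)/K,(k+p)/K]$, so that $\sum_kB_k=1$ on $(0,1]$. By a spline we mean $s=\sum_kb_kB_k$. Put $X_j=(B_k(x_{ij}))_{ik}$. Following Eilers and Marx (1996), the coefficients are estimated by minimizing
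\begin{equation}\label{crit}
\|\vec y-X_1\vec b_1-X_2\vec b_2\|^2+\sum_{j=1}^2\lambda_{jn}\vec b_j'Q_m\vec b_j,
\qquad \vec b'Q_m\vec b=\sum_k(\Delta^mb_k)^2,
\end{equation}
where $\Delta$ is the difference operator. We assume the following throughout.
\begin{itemize}
\item[(A1)] The pairs $(x_{i1},x_{i2})$ are independent with a common density $q$ that is continuous and positive on $[0,1]^2$.
\item[(A2)] $p$ and $m$ are fixed, $1\le m\le p+1$, $K_n\to\infty$, and $0\le\lambda_{jn}=o(nK_n^{2m-1})$.
\end{itemize}
The last condition says only that the equivalent bandwidth $(\lambda_{jn}K_n^{1-2m}/n)^{1/(2m)}$ tends to zero. Let $q_j$ be the marginal densities, $\alpha_j=\min q_j$ and $\alpha=\min(\alpha_1,\alpha_2)$. The maximal correlation $\rho$ is the supremum of the correlation of $h_1(x_{11})$ and $h_2(x_{12})$ over nonconstant square-integrable $h_1,h_2$. Since $q\ge c\,q_1q_2$ for some $c>0$, we have $\rho\le1-c<1$.

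\subsection{Backfitting algorithm}

Let $\Lambda_j=X_j'X_j+\lambda_{jn}Q_m$ and $S_j=X_j\Lambda_j^{+}X_j'$, where $+$ denotes the Moore--Penrose inverse. The algorithm updates the fitted vectors by
$$
\vec f_1^{(\ell)}=S_1(\vec y-\vec f_2^{(\ell-1)}),\qquad \vec f_2^{(\ell)}=S_2(\vec y-\vec f_1^{(\ell)}).
$$
Changing $\vec f_2^{(0)}$ by $\vec z$ changes $\vec f_2^{(\ell)}$ by $(S_2S_1)^\ell\vec z$. Each $S_j$ is symmetric with spectrum in $[0,1]$, and $S_j\vec1=\vec1$. A constant in the initial value is therefore never forgotten, but it disappears on centering. We define the \emph{contraction factor}
$$
r_n=\text{the spectral radius of $S_2S_1$ on }\vec1^\perp .
$$

For a spline $s$ with coefficients $\vec b$, put $\cE_j(s)=\vec b'\Lambda_j\vec b=\sum_is(x_{ij})^2+\lambda_{jn}\vec b'Q_m\vec b$. The set $\{X_j\vec b:\vec b'\Lambda_j\vec b\le1\}$ is the image of the unit ball under $S_j^{1/2}$, and $\sqrt{r_n}$ is the norm of $S_1^{1/2}S_2^{1/2}$ on $\vec1^\perp$. Hence
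\begin{equation}\label{var}
\sqrt{r_n}=\sup\frac{2\sum_is_1(x_{i1})s_2(x_{i2})}{\cE_1(s_1)+\cE_2(s_2)},
\end{equation}
where the supremum is over splines that are \emph{centered}, that is, $\sum_is_j(x_{ij})=0$. Here and below $0/0=0$.

The Hessian of (\ref{crit}) always annihilates $(\vec1',-\vec1')'$, so it is not positive definite as stated in Theorem 3 of Yoshida and Naito (2011). By (\ref{var}), on centered pairs it is at least $1-\sqrt{r_n}$ times its block diagonal part, and this constant is the best possible. Thus $r_n$ also measures concurvity.

\section{Asymptotic theory}

Write $L=\log n$. The largest gaps of a marginal sample have length of order $L/n$, and an interval of length $L/n$ holds
$$
\kappa_n=K_nL/n
$$
cells. We use the following scaling.
\begin{itemize}
\item[(A3)] $\kappa_n\to\kappa\in[0,\infty]$ and $\tau_{jn}\to\tau_j\in[0,\infty]$, where $\tau_{jn}=\lambda_{jn}$ if $\kappa<\infty$ and $\tau_{jn}=\lambda_{jn}\kappa_n^{1-2m}$ if $\kappa=\infty$. If $\kappa=\infty$, then $\{\tau_1,\tau_2\}\ne\{0,\infty\}$.
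\end{itemize}
When $\lambda_{1n}$ and $\lambda_{2n}$ are of the same order, every subsequence has a further subsequence satisfying (A3).

\subsection{Limit of the contraction factor}

To a gap of length $g$ we attach a function space $W(g)$ and a roughness $J$.
\begin{itemize}
\item If $0<\kappa<\infty$, then $g$ must be a positive multiple of $1/\kappa$. The space $W(g)$ is spanned by the $B$-splines of degree $p$ with knots $\kappa^{-1}\mathbb Z$ and support in $[0,g]$; it is $\{0\}$ if $\kappa g\le p$. We put $J(\varphi)=\sum_{k\in\mathbb Z}(\Delta^mb_k)^2$, the coefficients of $\varphi$ being extended by zeros.
\item If $\kappa=\infty$, then $g>0$ is arbitrary. The space $W(g)$ is the Sobolev space $H_0^m(0,g)$, whose members have vanishing derivatives of orders $0,\dots,m-1$ at both ends. We put $J(\varphi)=\int_0^g(\varphi^{(m)})^2$.
\end{itemize}
A \emph{gap tree} is a finite tree in which each vertex $v$ has a type $j(v)\in\{1,2\}$ and a length $g_v$. Each edge $e=vw$ joins vertices of different types and has positions $t_{ev}\in(0,g_v)$ and $t_{ew}\in(0,g_w)$, which are not knots if $\kappa<\infty$. A vertex represents an almost empty interval on the axis of covariate $j(v)$, and an edge represents an observation lying in two such intervals. The \emph{cost} of the tree is $\sum_v\alpha_{j(v)}g_v$. Define
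\begin{equation}\label{theta}
\Theta=\sup\frac{2\sum_{e=vw}\varphi_v(t_{ev})\varphi_w(t_{ew})}
{\sum_v\bigl\{\sum_{e\ni v}\varphi_v(t_{ev})^2+\tau_{j(v)}J(\varphi_v)\bigr\}}\in[0,1],
\end{equation}
where the supremum is over gap trees of cost at most $1$ and over $\varphi_v\in W(g_v)$. Let $\Theta^\circ$ be the same supremum over trees of cost less than $1$. An empty supremum is $0$, and we put $\Theta=\Theta^\circ=0$ if $\kappa=0$ or $\max(\tau_1,\tau_2)=\infty$.

The first proposition says that the dependence of the covariates and the gaps each slow the algorithm down.

\begin{proposition}\label{lower}
Under (A1)--(A3), $\sqrt{r_n}\ge\max(\rho,\Theta^\circ)-o_P(1)$.
\end{proposition}

The second says that nothing else does, and that the two effects do not reinforce each other.

\begin{proposition}\label{upper}
Under (A1)--(A3), $\sqrt{r_n}\le\max(\rho,\Theta)+o_P(1)$.
\end{proposition}

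The bounds agree except at a discrete set of values of $\kappa$, where $\Theta$ can jump.

\begin{theorem}\label{main}
Suppose that (A1)--(A3) hold and that $\kappa$ is not of the form $\alpha_1h_1+\alpha_2h_2$ with integers $h_1,h_2\ge p+1$. Then
$$
r_n\xrightarrow{P}\max(\rho,\Theta)^2 .
$$
\end{theorem}

\subsection{Evaluation of $\Theta$}

The constant $\Theta$ depends on $q$ only through $\alpha_1$ and $\alpha_2$. Let $\beta_p=\max_xB_k(x)$ and
$$
\kappa^*=(p+1)(\alpha_1+\alpha_2),\qquad
\omega_j=(2m-1)\{(m-1)!\}^2(8\alpha_j)^{2m-1}\tau_j .
$$

\begin{theorem}\label{eval}
Let $\tau_1,\tau_2<\infty$.
\begin{itemize}
\item[(a)] If $\kappa<\kappa^*$, then $\Theta=0$. If $\kappa^*<\kappa<\infty$, then
$$
\Theta\ge\Theta^\circ\ge\prod_{j=1}^2\Bigl\{1+\binom{2m}{m}\frac{\tau_j}{\beta_p^2}\Bigr\}^{-1/2},
$$
with equality throughout when $\kappa<\kappa^*+\alpha$.
\item[(b)] If $\kappa=\infty$, then
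$$
\frac1{\sqrt{(1+\omega_1)(1+\omega_2)}}\le\Theta\le\frac1{1+\sqrt{\omega_1\omega_2}} .
$$
In particular, $\Theta=1/(1+\omega)$ when $\omega_1=\omega_2=\omega$. Moreover, $\Theta=1$ when $\tau_1\tau_2=0$.
\end{itemize}
\end{theorem}

The exact values in (a), and in (b) with $\omega_1=\omega_2$, come from one observation that is isolated in both covariates. Larger trees are needed in general: if $\kappa=\infty$ and $\tau_2=0<\tau_1$, the value $1$ is approached by large stars but not by single edges.

Part (a) gives the sharp threshold for the number of knots.

\begin{corollary}\label{knots}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\limsup\kappa_n<\kappa^*$, then $r_n\xrightarrow{P}\rho^2$.
\item[(ii)] If $\liminf\kappa_n>\kappa^*$ and $\lambda_{1n}=\lambda_{2n}=0$, then $r_n\xrightarrow{P}1$.
\item[(iii)] If $\kappa_n\to\kappa$ with $(p+1)\max(\alpha_1,\alpha_2)<\kappa<\kappa^*$, so that (i) applies, then both $X_1'X_1$ and $X_2'X_2$ are singular with probability tending to one.
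\end{itemize}
\end{corollary}

By (iii), the threshold lies beyond the range in which the Gram matrices are comparable with their expectations. Part (b) gives the transition in the penalty.

\begin{corollary}\label{penalty}
Assume (A1), (A2), $\alpha_1=\alpha_2$, $\lambda_{1n}=\lambda_{2n}=\mu_nK_n^{2m-1}$ and $\kappa_n\to\infty$. If
$$
(2m-1)\{(m-1)!\}^2\,\mu_n\Bigl(\frac{8\alpha n}{\log n}\Bigr)^{2m-1}\to\omega\in[0,\infty],
$$
then
$$
r_n\xrightarrow{P}\max\Bigl(\rho,\frac1{1+\omega}\Bigr)^2 .
$$
The same limit holds if $S_1$ and $S_2$ are the smoothing spline smoothers with penalty $\mu_n\int_0^1(f^{(m)})^2$, where $0<\mu_n=o(n)$.
\end{corollary}

In this setting, the penalized canonical correlation (\ref{var}) is consistent for $\rho$ if and only if $\omega\ge1/\rho-1$.

\section{Numerical examples}

The values below are exact limits, not simulation results. Take $p=3$, $m=2$, $\lambda_{1n}=\lambda_{2n}=\lambda_n$ and
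$$
q(x_1,x_2)=1+\tfrac34(1-2x_1)(1-2x_2).
$$
The marginals are uniform, $\rho=1/4$, $\beta_3=2/3$ and $\kappa^*=8$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Knots & Penalty & Limit of $\sqrt{r_n}$ & Limit equals $\rho$\\
\hline
$\kappa<8$ & any satisfying (A2) & $1/4$ & always\\
$\kappa>8$ & $\lambda_n=0$ & $1$ & never\\
$8<\kappa<9$ & $\lambda_n\to\tau$ & $\max\{1/4,\ 2/(2+27\tau)\}$ & iff $\tau\ge2/9$\\
$\kappa=\infty$ & $\lambda_n\kappa_n^{-3}\to\tau$ & $\max\{1/4,\ 1/(1+1536\tau)\}$ & iff $\tau\ge1/512$\\
\hline
\end{tabular}
\end{center}

The last row also applies to cubic smoothing splines, with $\tau=\lim\mu_n(n/\log n)^3$. For independent uniform covariates, $1/4$ is replaced by $0$ in the third column.

\section{Discussion}

Over a very wide range of tuning parameters, the limiting speed of backfitting depends only on the law of the covariates. Once $\Theta>\rho$, the slowest direction changes its nature. Under the conditions of Theorem \ref{main}, inequality (\ref{final}) below then shows that a maximizer of (\ref{var}) places all but a vanishing fraction of its sum of squares on $o(n)$ observations.

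Several questions remain open. We have not treated the exceptional values of $\kappa$ in Theorem \ref{main}, beyond the two bounds, or the case $\kappa=\infty$, $\{\tau_1,\tau_2\}=\{0,\infty\}$. Outside the cases of equality in Theorem \ref{eval}, $\Theta$ is known only through (\ref{theta}) and the bounds. We give no rate of convergence for $r_n$; since the scales are logarithmic, the approach to the limit may be slow near a threshold. Densities that vanish somewhere are excluded. With three or more covariates, the contraction factor is no longer given by a symmetric variational problem such as (\ref{var}), and a further argument would be required.

\section*{Appendix}

We write ``w.h.p.'' for ``with probability tending to one''. The constants $c,C>0$ do not depend on $n$ or on the parameter $\gamma$ introduced below. The \emph{scaled length} $|U|_*$ of $U\subset[0,1]$ is its Lebesgue measure multiplied by $n/L$.

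Five lemmas prepare the proof of Proposition \ref{upper}. In them we assume that
\begin{equation}\label{standing}
\text{either }0<\kappa<\infty,\quad\text{or }\kappa=\infty\text{ and }\tau_1,\tau_2>0 .
\end{equation}
Let $R=4(p+2)(1/\alpha+1/\kappa)$. On each axis, group the cells into consecutive \emph{blocks} of scaled length between $R$ and $3R$. For large $n$, each block has at least $p+1$ cells. The first and last blocks of an axis are its \emph{end blocks}.

Let $\Gamma$ be the following multigraph on the blocks of both axes. A \emph{path edge} joins each pair of consecutive blocks on an axis. For each $i$, a \emph{data edge} joins the block containing $x_{i1}$ to the block containing $x_{i2}$. A double edge counts as a cycle.

\begin{lemma}\label{cost}
For each fixed $N$, the following holds w.h.p. Let $\cC$ be any set of at most $N$ blocks inducing a connected subgraph of $\Gamma$. For $j=1,2$, let $U_j$ be a union of at most $N$ intervals that lies in the blocks of $\cC$ on axis $j$ and contains at most $N$ of the $x_{ij}$. Then
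$$
\alpha_1|U_1|_*+\alpha_2|U_2|_*\le1+1/N .
$$
If $\cC$ contains an end block or spans a cycle, the bound improves to $1/N$.
\end{lemma}

\begin{pf}{Lemma \ref{cost}}
Take a spanning tree of $\cC$ containing all its path edges. If the tree has $e$ data edges, then $\cC$ consists of $e+1$ runs of consecutive blocks. There are $O((n/L)^{e+1})$ choices of $\cC$ and of the shape of the tree, and at most $n^e$ choices of indices for the data edges. Each chosen observation joins its prescribed blocks with probability $O(L^2/n^2)$. The product of these factors is at most $nL^{O(1)}$.

Shrink the intervals of $U_j$ so that their ends lie in $n^{-1}\mathbb Z$. This loses $O(1/L)$ of scaled length and leaves $L^{O(1)}$ choices of $U_1,U_2$. Put $u=\alpha_1|U_1|_*+\alpha_2|U_2|_*$. The set $\{x_1\in U_1\text{ or }x_2\in U_2\}$ has probability between $uL/n-O(L^2/n^2)$ and $O(L/n)$. The probability that it receives at most $2N$ of the remaining observations is thus at most $L^{O(1)}n^{-u}$. The union bound over $u>1+1/(2N)$ tends to zero.

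An end block removes a factor $n/L$ from the count. A cycle provides one more data edge, which contributes a factor $O(L^2/n)$. In both cases the union bound over $u>1/(2N)$ tends to zero.
\end{pf}

\begin{lemma}\label{sparse}
W.h.p., each block contains at most $CL$ observations, and each set of $k$ blocks with $1\le k\le nL^{-4}$ spans fewer than $2k$ data edges.
\end{lemma}

\begin{pf}{Lemma \ref{sparse}}
The first claim follows from the Chernoff bound. For a given $k$, the second fails with probability at most
$$
\Bigl(\frac{Cn}{Lk}\Bigr)^k\binom n{2k}\Bigl(\frac{Ck^2L^2}{n^2}\Bigr)^{2k}\le\Bigl(\frac{CkL^3}{n}\Bigr)^k\le\Bigl(\frac CL\Bigr)^k .
$$
The sum over $k$ tends to zero.
\end{pf}

Let $d=L^{1/4}$. Divide each block into intervals, called \emph{pieces}, of ordinary length between $d/n$ and $4d/n$. We do this by cutting each cell into equal parts if $1/K\ge d/n$, and by grouping cells otherwise. For pieces $P$ and $P'$ on axes 1 and 2, let $N_{PP'}$ be the number of observations in $P\times P'$, and let $\nu_{PP'}=n\int_{P\times P'}q$.

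\begin{lemma}\label{bulk}
W.h.p.\ there is a set $\cB$ of at most $nL^{-6}$ blocks with the following properties. Uniformly over pieces $P$ outside $\cB$ on axis $j$, the number of $x_{ij}$ in $P$ is $(1+O(d^{-1/4}))\,n\int_Pq_j$. The matrix $(N_{PP'}-\nu_{PP'})$, indexed by the pieces outside $\cB$, has spectral norm $O(\sqrt d)$.
\end{lemma}

\begin{pf}{Lemma \ref{bulk}}
We use the following case of Theorem 2.1 of Le et al.\ (2017). Let $A$ be the adjacency matrix of a graph on $M$ vertices with independent edges, and put $d_0=M\max_{k,l}E[A_{kl}]$. With probability at least $1-1/M$, for every set of at most $10M/d_0$ vertices, deleting the edges at those vertices gives a matrix $\tilde A$ with $\|\tilde A-E[A]\|\le C(\sqrt{d_0}+\sqrt{d_1})$. Here $d_1$ is the largest remaining degree.

Extend the sample to an infinite sequence and keep its first $\tilde n$ terms, where $\tilde n$ is an independent Poisson variable with mean $n$. The resulting counts $\tilde N_{PP'}$ are independent Poisson variables with means $\nu_{PP'}\asymp d^2/n$. Join $P$ and $P'$ when $\tilde N_{PP'}\ge1$. For this graph $M\asymp n/d$ and $d_0\asymp d$.

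Let $\cB$ consist of the blocks containing one of the following: a piece whose Poisson count differs from its mean by more than the fraction $d^{-1/4}$; a piece in a pair with $\tilde N_{PP'}\ge2$; a coordinate of one of the $|\tilde n-n|$ observations belonging to just one of the two samples. The expected numbers of such blocks are $O(ne^{-c\sqrt d})$, $O(d^2)$ and $O(\sqrt n)$. Hence $\#\cB\le nL^{-6}$ w.h.p., and the first property holds.

The blocks of $\cB$ then contain $o(M/d_0)$ pieces, and deleting their edges leaves degrees $O(d)$. Outside $\cB$ we have $A_{PP'}=N_{PP'}$. Finally, $|E[A_{PP'}]-\nu_{PP'}|\le\nu_{PP'}^2$, and these errors form a matrix of norm $o(1)$. The quoted theorem gives the second property.
\end{pf}

Lemma \ref{cost} also holds with $N=N_n\to\infty$ sufficiently slowly. In the next two lemmas we fix an arbitrary sequence of designs that satisfy Lemmas \ref{cost}--\ref{bulk} with $N=N_n$ and have no coordinate at a knot. The arguments are then deterministic.

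Let $I$ be a union of consecutive blocks on axis $j$. A coefficient $b_k$ is \emph{active} on $I$ if $B_k$ is not identically zero there. Let $J_r(s;I)$ be the sum of the squared $r$th differences that involve only active coefficients, and put
$$
\cE(s;I)=\sum_{i:\,x_{ij}\in I}s(x_{ij})^2+\lambda_{jn}J_m(s;I).
$$
No coefficient is active on two blocks that are not consecutive. In particular, the sum of $\cE(s;I)$ over the blocks of axis $j$ is at most $2\cE_j(s)$.

Call a block \emph{$\gamma$-bad} if it contains an interval of scaled length $\gamma$ with at most $1/\gamma$ observations. A $\gamma$-bad block is $\gamma'$-bad for all $\gamma'<\gamma$.

\begin{lemma}\label{local}
There is $\gamma_0\in(0,1]$ such that, for each fixed $\gamma\le\gamma_0$ and all large $n$, every spline $s$ and every block $I$ that is not $\gamma$-bad satisfy
$$
\sup_Is^2\le C\gamma\,\cE(s;I),\qquad \kappa_nJ_1(s;I)\le C\,\cE(s;I).
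$$
\end{lemma}

\begin{pf}{Lemma \ref{local}}
Write $\cE=\cE(s;I)$. Every subinterval of $I$ of scaled length $\gamma$ contains an observation at which $s^2\le\gamma\cE$.

Let $\kappa<\infty$ and $\gamma_0\le1/\{4(p+1)\kappa\}$. Cut each cell into $2p+2$ equal parts and choose such an observation in every second part. Lagrange interpolation at these points and the linear independence of the $B$-splines on a cell give $b_k^2\le C\gamma\cE$ for all active $k$. The number of these is bounded, so both claims follow.

Let $\kappa=\infty$. We first prove that, for any union $I$ of boundedly many consecutive blocks, bad or not,
\begin{equation}\label{sob}
\max_{k\ \mathrm{active}}b_k^2+\kappa_nJ_1(s;I)\le C'\cE,
\end{equation}
where $C'$ depends on the number of blocks. Write $b_k=\pi(k)+z_k$, where $\pi$ is the polynomial of degree less than $m$ that matches the first $m$ active coefficients. There are $O(\kappa_n)$ active indices. Repeated summation and the Cauchy--Schwarz inequality give
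$$
\max z_k^2+\kappa_n\sum(\Delta z_k)^2\le C'\kappa_n^{2m-1}J_m(s;I)\le C'\cE,
$$
where the last step uses $\tau_j>0$.

By Lemma \ref{cost}, each subinterval of a block with scaled length $2/\alpha$ contains an observation. Since $R\ge4m/\alpha$, the interval $I$ contains $m$ observations at mutual scaled distances at least $2/\alpha$. Let $\Pi=\sup_{x\in I}|\pi(Kx)|$. By equivalence of norms on polynomials, $|\pi'|\le C'\Pi/\kappa_n$ within distance $p+1$ of $\{Kx:x\in I\}$. At each of the $m$ observations, therefore,
$$
|\pi(Kx)|\le|s(x)|+\max|z_k|+C'\Pi/\kappa_n\le C'\sqrt{\cE}+C'\Pi/\kappa_n .
$$
Lagrange interpolation and $\kappa_n\to\infty$ yield $\Pi\le C'\sqrt\cE$. This proves (\ref{sob}).

The value $s(x)$ is an average of $p+1$ consecutive coefficients. Hence, for $x,x'\in I$,
\begin{equation}\label{holder}
|s(x)-s(x')|^2\le(K|x-x'|+p+1)J_1(s;I)\le C'\Bigl(\frac nL|x-x'|+\frac1{\kappa_n}\Bigr)\cE .
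\end{equation}
Apply (\ref{sob}) and (\ref{holder}) to a single block, with $x'$ an observation within scaled distance $\gamma$ of $x$ at which $s^2\le\gamma\cE$. The lemma follows.
\end{pf}

Fix $\gamma\le\gamma_0$. A block is \emph{marked} if it is $\gamma$-bad or next to a $\gamma$-bad block on its axis. A \emph{window} is a maximal run of marked blocks. A \emph{cluster} is a component of the subgraph of $\Gamma$ induced by the marked blocks. A \emph{core edge} is a data edge both of whose ends are $\gamma$-bad.

\begin{lemma}\label{cluster}
For large $n$, each block meets at most $2/(\alpha\gamma)$ data edges whose other end is $\gamma$-bad. Moreover, uniformly over clusters $\cC$ and splines $s_1,s_2$,
\begin{equation}\label{core}
2\sum_{\text{core edges }i\text{ of }\cC}s_1(x_{i1})s_2(x_{i2})\le(\Theta+o(1))\sum_{\text{windows }I\text{ of }\cC}\cE(s_{j(I)};I),
\end{equation}
where $j(I)$ is the axis of $I$.
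\end{lemma}

\begin{pf}{Lemma \ref{cluster}}
By Lemma \ref{cost}, for large $n$ a connected set of bounded size contains at most $2/(\alpha\gamma)$ bad blocks. If it contains one, it has no cycle and no end block. Applied to stars and double edges, this gives the first claim.

A connected set of $k$ marked blocks can be enlarged to a connected set of at most $2k$ blocks, of which at least $k/3$ are bad. Hence each cluster has at most $6/(\alpha\gamma)$ blocks, is a tree, and has no end block. In particular, the first and last blocks of a window are not bad, and they meet no core edge.

Take any sequence of clusters and splines, normalized so that the sum on the right of (\ref{core}) is $1$. It suffices to find a subsequence along which the left side has limit at most $\Theta$. Translate each window and measure it in scaled length, so that it becomes $(0,a_n)$. Pass to a subsequence along which the cluster has a fixed shape, and $a_n\to a$ and the block boundaries and core positions converge in each window. We also require that the number of observations in each rational subinterval of $(0,a)$ converges, possibly to $\infty$.

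For each window, let $Z$ be the set of $t\in(0,a)$ such that the number of observations in every neighbourhood of $t$ tends to infinity. This set is closed in $(0,a)$. Each compact subset of its complement is covered by finitely many intervals with bounded counts. Lemma \ref{cost} with $N_n\to\infty$ therefore gives
\begin{equation}\label{budget}
\sum_I\alpha_{j(I)}\,\mathrm{Leb}\{(0,a_I)\setminus Z_I\}\le1 .
\end{equation}
Since $R>1/\alpha$, the first and last blocks of a window each meet $Z$ in positive measure. Also, because the sum of squares is at most $1$, every $t\in Z$ is a limit of observations at which the value of the spline tends to zero.

{\it The case $\kappa=\infty$.} By (\ref{sob}) and (\ref{holder}), the rescaled splines converge uniformly along a further subsequence to a continuous function $\varphi$. The step functions formed from their coefficients have the same limit. The $m$th difference quotients of these step functions, with step $1/\kappa_n$, converge to $\varphi^{(m)}$ as distributions. On each compact subinterval of $(0,a)$, their squared $L^2$ norms are eventually at most $\kappa_n^{2m-1}J_m(s_j;I)$. Thus $\varphi\in H^m(0,a)$ and
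\begin{equation}\label{lsc}
\int_0^a(\varphi^{(m)})^2\le\liminf\kappa_n^{2m-1}J_m(s_j;I).
\end{equation}

The function $\varphi$ vanishes on $Z$. Let $Z'$ be the set of accumulation points of $Z$ in $(0,a)$. Then $Z\setminus Z'$ is countable, and by Rolle's theorem $\varphi,\dots,\varphi^{(m-1)}$ vanish on $Z'$. Discard the core edges with a limiting position in $Z'$, since they contribute zero in the limit. Every remaining position lies in a component of $(0,a)\setminus Z'$ with both ends in $Z'$. On that component $\varphi$ belongs to $H_0^m$.

Take these components as vertices and the remaining core edges as edges. This graph is a forest, because the cluster is a tree. By (\ref{budget}), its total cost is at most $1$. If $\tau_1,\tau_2<\infty$, then by (\ref{lsc}) the denominators in (\ref{theta}), summed over its trees, are at most $1$. The limit of the left side of (\ref{core}) is then at most $\Theta$. If some $\tau_j=\infty$, then (\ref{lsc}) forces $\varphi=0$ on all components on axis $j$, and the limit is $0$.

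{\it The case $\kappa<\infty$.} We may assume that each window has a fixed number of cells and that each core position stays in a fixed cell. Call a cell \emph{full} if it meets $Z$ in positive measure. Interpolation near $p+1$ interior points of $Z$ shows that the coefficients active on a full cell tend to zero. Replace them by zero. This changes the spline by $o(1)$ uniformly and changes $J_m(s_j;I)^{1/2}$ by $o(1)$. Values at observations are bounded, so the left side of (\ref{core}) changes by $o(1)$.

Discard the core edges that meet a full cell. Every remaining position lies in a maximal run of cells that are not full, and the run has a full cell on each side. Take these runs as vertices, and rescale each cell to length $1/\kappa$. As before, we obtain a forest of total cost at most $1$. The restriction $\varphi_v$ of the modified spline to a run belongs to $W(g_v)$. Its coefficients have $p+1\ge m$ zeros on each side. Hence, over the runs in a window, $\sum_vJ(\varphi_v)$ is at most the modified value of $J_m(s_j;I)$.

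If $\tau_j<\infty$, it follows that $\tau_j\sum_vJ(\varphi_v)\le\lambda_{jn}J_m(s_j;I)+o(1)$. Indeed, this is trivial for $\tau_j=0$, and for $\tau_j>0$ the quantity $J_m(s_j;I)$ is bounded. When both $\tau_j$ are finite, (\ref{theta}) now bounds the left side of (\ref{core}) by $\Theta+o(1)$. If some $\tau_j=\infty$, then $J(\varphi_v)\to0$ on axis $j$. Since $J^{1/2}$ is a norm on the finite-dimensional space $W(g_v)$, the left side tends to $0$.
\end{pf}

We now prove the results of Section 3.

\begin{pf}{Proposition \ref{lower}}
Choose polynomials $h_1,h_2$ such that the $h_j(x_{1j})$ have unit variances and correlation close to $\rho$. The splines with coefficients $h_j(k/K)$ converge uniformly to $h_j$, and their penalties are $O(\lambda_{jn}K^{1-2m})=o(n)$. Center them and insert them in (\ref{var}). The law of large numbers gives $\sqrt{r_n}\ge\rho-o_P(1)$.

For the other bound we may assume $\Theta^\circ>0$. Fix a gap tree of cost less than $1$ with $V$ vertices, and functions $\varphi_v$ giving a positive ratio in (\ref{theta}). If $\kappa=\infty$, by density we may take $\varphi_v\in C_c^\infty(0,g_v)$. Choose $\eta>0$ so small that $u=\sum_v(\alpha_{j(v)}+\eta)g_v<1$. We also require that each $t_{ev}$ is farther than $\eta$ from $0$ and $g_v$, and from the knots if $\kappa<\infty$.

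Take a compact interval $A_j\subset(0,1)$ of positive length on which $q_j\le\alpha_j+\eta$. For each $v$, choose in $A_{j(v)}$ a family of \emph{slots} whose number is of order $n/L$. A slot is a run of $\kappa g_v$ cells if $\kappa<\infty$ and of $\lceil\kappa_ng_v\rceil$ cells if $\kappa=\infty$. All slots on one axis, for all $v$, are kept at least $m+p+1$ cells apart.

A placement $\sigma$ selects one slot $\sigma(v)$ for each $v$. For $e=vw$, let $D_e$ be the rectangle of points whose scaled positions in $\sigma(v)$ and $\sigma(w)$ are within $\eta$ of $t_{ev}$ and $t_{ew}$. Let $F_\sigma$ be the event that each $D_e$ holds exactly one observation and that no other observation has a coordinate in a selected slot. The multinomial formula gives, uniformly in $\sigma$,
$$
P(F_\sigma)=(1+o(1))\prod_e\Bigl(n\int_{D_e}q\Bigr)\prod_v\exp\Bigl(-n\int_{\sigma(v)}q_{j(v)}\Bigr).
$$
The number $Y$ of events $F_\sigma$ that occur thus satisfies
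$$
E[Y]\ge(n/L)^V(L^2/n)^{V-1}n^{-u-o(1)}=n^{1-u-o(1)}\to\infty .
$$

If $\sigma$ and $\sigma'$ share no slot, the same formula gives $P(F_\sigma\cap F_{\sigma'})=(1+o(1))P(F_\sigma)P(F_{\sigma'})$. If they are distinct and share a slot, some edge $vw$ has $\sigma(v)=\sigma'(v)$ and $\sigma(w)\ne\sigma'(w)$. Then $F_\sigma$ requires an observation that $F_{\sigma'}$ forbids. Hence $E[Y^2]\le E[Y]+(1+o(1))E[Y]^2$, and $Y>0$ w.h.p.

On $F_\sigma$, copy $\varphi_v$ into the slot $\sigma(v)$. Use its own coefficients if $\kappa<\infty$. If $\kappa=\infty$, use the coefficients $\varphi_v(k/\kappa_n)$, with $k$ counted from the start of the slot. Set all other coefficients to zero. The total penalty tends to $\sum_v\tau_{j(v)}J(\varphi_v)$. The splines vanish at all observations except the $V-1$ selected ones. There their values approach $\varphi_v(t_{ev})$ as $n\to\infty$ and then $\eta\to0$. Centering changes the sums in (\ref{var}) by $O(1/n)$ and leaves the penalties unchanged. So the ratio in (\ref{var}) comes arbitrarily close to the chosen ratio in (\ref{theta}).
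\end{pf}

\begin{pf}{Proposition \ref{upper}}
First assume (\ref{standing}). It is enough to show that $\limsup\sqrt{r_n}\le\max(\rho,\Theta)$ along every sequence of designs of the kind fixed before Lemma \ref{local}.

Fix $\gamma\le\gamma_0$, and form marked blocks, windows and core edges with the parameter $\gamma^2$. Call a block \emph{regular} if it is neither marked nor in $\cB$. For large $n$, every $\gamma^2$-bad block is in $\cB$. Indeed, its sparse interval contains a whole piece, while pieces outside $\cB$ hold at least $cd$ observations. Thus at most $3nL^{-6}$ blocks are irregular, and they hold $O(nL^{-5})$ observations.

Let $s_1,s_2$ be centered with $\cE_1(s_1)+\cE_2(s_2)=1$. All error terms below are uniform in $s_1,s_2$. Let $M_j$ be the sum of $s_j(x_{ij})^2$ over the $x_{ij}$ in regular blocks, and put $M=M_1+M_2$. We split $2\sum_is_1(x_{i1})s_2(x_{i2})$ into three parts.

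{\it Edges with two regular ends.} Let $\bar s_j$ be constant on each piece of a regular block, equal to the value of $s_j$ at its midpoint, and zero elsewhere. The squared oscillations of $s_j$ over the pieces of a block $I$ sum to at most $C(Kd/n)J_1(s_j;I)$. When pieces are unions of cells, this follows from the Cauchy--Schwarz inequality. When they are parts of cells, it follows because, inside a cell, $|s_j'|$ is at most $K$ times the largest absolute first difference of the coefficients active there.

Each regular piece holds $O(d)$ observations. By Lemma \ref{local},
$$
\sum_{x_{ij}\text{ in a regular block}}\{s_j(x_{ij})-\bar s_j(x_{ij})\}^2
\le\frac{Cd^2}{L}\sum_{I\text{ regular}}\kappa_nJ_1(s_j;I)\le\frac{Cd^2}L=o(1).
$$
The first property in Lemma \ref{bulk} now gives $n\int\bar s_j^2q_j=M_j+o(1)$. It also gives $n\int\bar s_jq_j=o(\sqrt n)$, because $s_j$ is centered and only $o(n)$ observations lie in irregular blocks. The vector of values of $\bar s_j$ on the pieces has squared norm $O(1/d)$. By the second property in Lemma \ref{bulk} and the definition of $\rho$, this part equals
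$$
2n\iint\bar s_1(x_1)\bar s_2(x_2)q(x_1,x_2)\,dx_1dx_2+o(1)\le\rho M+o(1).
$$

{\it Core edges.} Windows contain no regular block, and different windows share no active coefficient. Their values of $\cE(s_j;I)$ therefore sum to at most $1-M$. By Lemma \ref{cluster}, this part is at most $\Theta(1-M)+o(1)$.

{\it Other edges.} Each has an irregular end, so together they touch $O(nL^{-5})$ blocks. By Lemma \ref{sparse}, every nonempty subgraph formed from them has a vertex of degree at most $3$. Removing such vertices one at a time, we assign each edge to one of its ends so that no block receives more than three edges.

Consider the edges assigned to blocks that are not $\gamma$-bad. By Lemma \ref{local}, the squared spline values at their assigned ends sum to at most $C\gamma$.

Consider next an edge assigned to a $\gamma$-bad block. That block is also $\gamma^2$-bad, and the edge is not a core edge, so its other end is not $\gamma^2$-bad. By the first claim of Lemma \ref{cluster}, used with parameter $\gamma$, a block is the other end of at most $2/(\alpha\gamma)$ such edges. By Lemma \ref{local}, the squared values at these other ends sum to at most $C\gamma^2/\gamma=C\gamma$. The Cauchy--Schwarz inequality bounds the whole third part by $C\sqrt\gamma$.

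Adding the three parts, we obtain
\begin{equation}\label{final}
2\sum_is_1(x_{i1})s_2(x_{i2})\le\rho M+\Theta(1-M)+C\sqrt\gamma+o(1).
\end{equation}
Since $\gamma$ is arbitrary, the claim follows from (\ref{var}).

Two cases lie outside (\ref{standing}). If $\kappa=0$, drop the penalties and replace $K_n$ by a multiple $K_n'$ with $K_n'L/n\to\alpha/2$. Neither change decreases (\ref{var}). For the new problem no gap tree has cost at most $1$, so the case already proved gives the bound $\rho+o_P(1)$. If $\kappa=\infty$ and some $\tau_j=0$, then both $\tau_j$ are finite by (A3). In that case $\Theta=1$ by Theorem \ref{eval}(b), whose proof uses only (\ref{theta}), and there is nothing to prove.
\end{pf}

\begin{pf}{Theorem \ref{main}}
By Propositions \ref{lower} and \ref{upper}, it suffices to check that $\Theta^\circ=\Theta$. If $\kappa=\infty$, shrink all lengths, positions and arguments of the $\varphi_v$ by a factor $\zeta<1$. This makes the cost less than $1$ and multiplies each $J(\varphi_v)$ by $\zeta^{1-2m}$. Now let $\zeta\to1$. If $0<\kappa<\infty$, a tree with a positive ratio has at least $p+1$ cells of each type. Its cost is $(\alpha_1h_1+\alpha_2h_2)/\kappa$ with $h_1,h_2\ge p+1$, which differs from $1$ by assumption.
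\end{pf}

\begin{pf}{Theorem \ref{eval}}
For a single edge, let $c_j=\tau_jJ(\varphi_j)/\varphi_j(t_j)^2$. Optimizing over scalar multiples of $\varphi_1$ and $\varphi_2$ gives the ratio
\begin{equation}\label{pair}
\{(1+c_1)(1+c_2)\}^{-1/2}.
\end{equation}

(a) An edge contributes to the numerator of (\ref{theta}) only if both its ends have at least $p+1$ cells. These ends cost at least $\kappa^*/\kappa$, so $\Theta=0$ for $\kappa<\kappa^*$. For $\kappa>\kappa^*$, the single edge with $p+1$ cells at each end has cost less than $1$. Each of its spaces is spanned by one $B$-spline, for which $J=\sum_k\binom mk^2=\binom{2m}m$. Taking the supremum of (\ref{pair}) over the positions gives the stated bound. If $\kappa<\kappa^*+\alpha$, any additional cell raises the cost above $1$, and equality holds.

(b) We use the sharp Sobolev inequality for clamped functions (Watanabe et al., 2011):
$$
\sup|\varphi|^2\le C_mg^{2m-1}J(\varphi)\quad\text{for }\varphi\in H_0^m(0,g),\qquad
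C_m=\frac1{4^{2m-1}(2m-1)\{(m-1)!\}^2}.
$$
Note that $\omega_j=\tau_j(2\alpha_j)^{2m-1}/C_m$. A single edge with lengths $g_j=1/(2\alpha_j)$ has cost $1$, and the infimum of $c_j$ is $\omega_j$. So (\ref{pair}) gives the lower bound.

For the upper bound we may assume $\tau_1\tau_2>0$. Take a tree of cost at most $1$ and functions with $T=\sum_{e=vw}\varphi_v(t_{ev})\varphi_w(t_{ew})>0$. Put $G_j=\sum_{j(v)=j}g_v$ and $P_j=\tau_j\sum_{j(v)=j}J(\varphi_v)$. Two vertices are joined by at most one edge, and $\sum_{j(v)=j}g_v^{2m-1}\le G_j^{2m-1}$. Hence, by the Cauchy--Schwarz inequality,
$$
T\le\prod_{j=1}^2\sum_{j(v)=j}\sup|\varphi_v|
\le\prod_{j=1}^2\Bigl(\frac{C_mG_j^{2m-1}P_j}{\tau_j}\Bigr)^{1/2}
\le\Bigl(\frac{P_1P_2}{\omega_1\omega_2}\Bigr)^{1/2}.
$$
The last step uses $4\alpha_1\alpha_2G_1G_2\le(\alpha_1G_1+\alpha_2G_2)^2\le1$. The denominator of (\ref{theta}) is at least $2T+2\sqrt{P_1P_2}\ge2T(1+\sqrt{\omega_1\omega_2})$. This proves the upper bound.

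Finally, suppose that $\tau_2=0$; the case $\tau_1=0$ is symmetric. Take a star whose center has type 1 and cost $1/2$, with $k$ leaves of total cost $1/2$. At the center, fix a function $\varphi$ and put all positions at one point where $\varphi=1$. Choose the leaf functions equal to $1$ at their positions. The ratio is $2k/\{2k+\tau_1J(\varphi)\}$, which tends to $1$.
\end{pf}

\begin{pf}{Corollary \ref{knots}}
In (i) and (ii) we may pass to subsequences satisfying (A3). In (i), $\Theta=0$. In (ii), $\Theta^\circ=1$, as shown by a single edge. Both claims follow from Propositions \ref{lower} and \ref{upper}. For (iii), apply the second moment argument in the proof of Proposition \ref{lower} to a single vertex of type $j$ with $p+1$ cells. Its cost is less than $1$. So w.h.p.\ some $p+1$ consecutive cells on axis $j$ are empty, and $X_j$ has a zero column.
\end{pf}

\begin{pf}{Corollary \ref{penalty}}
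Here $\tau_{jn}=\mu_n(n/L)^{2m-1}$. The first claim follows from Theorems \ref{main} and \ref{eval}(b), together with $\Theta=0$ for $\omega=\infty$.

For smoothing splines, fix $n\ge m$, a design with distinct coordinates and a vector $\vec y$. Let $K\to\infty$ with $\lambda=\mu_nK^{2m-1}$. The minimum of $\|\vec y-X_j\vec b\|^2+\lambda\vec b'Q_m\vec b$ is at most $\|\vec y\|^2$. The arguments for (\ref{sob}), (\ref{holder}) and (\ref{lsc}) apply on $[0,1]$ with $K$ in place of $\kappa_n$, using any $m$ of the design points. They show that every sequence of minimizers has a uniformly convergent subsequence, and that the smoothing spline criterion at the limit is at most the lower limit of the minima.

Conversely, for smooth $f$, the coefficients $f(k/K)$ give criterion values converging to that of $f$, and smooth functions are dense in $H^m(0,1)$. Every subsequential limit is therefore the smoothing spline. Hence $S_j$ converges to the smoothing spline smoother, and $r_n$ converges with it. Choose $K_n\ge n$ so large that the two contraction factors differ by at most $1/n$ with probability at least $1-1/n$, and apply the first claim.
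\end{pf}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Ansley, C. F. and Kohn, R. (1994). Convergence of the backfitting algorithm for additive models. {\it J. Austral. Math. Soc. Ser. A} {\bf 57}, 316--329.
\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. {\it J. Amer. Statist. Assoc.} {\bf 80}, 580--598.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. {\it Ann. Statist.} {\bf 17}, 453--510.
\item Burman, P. (1991). Rates of convergence for the estimates of the optimal transformations of variables. {\it Ann. Statist.} {\bf 19}, 702--723.
\item Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. {\it J. Econometrics} {\bf 188}, 447--465.
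\item Ducatez, R. and Rivier, R. (2023). Spectral gap and embedded trees for the Laplacian of the Erd\H{o}s--R\'enyi graph. arXiv:2309.17292.
\item Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.
\item Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. {\it Random Structures Algorithms} {\bf 27}, 251--275.
\item Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis. {\it J. Mach. Learn. Res.} {\bf 8}, 361--383.
\item Hoffman, C., Kahle, M. and Paquette, E. (2021). Spectral gaps of random graphs and applications. {\it Int. Math. Res. Not.}; arXiv:1201.0425.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. {\it Ann. Statist.} {\bf 31}, 1600--1635.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. {\it Random Structures Algorithms} {\bf 51}, 538--561; arXiv:1506.00669.
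\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} {\bf 27}, 1443--1490.
\item Watanabe, K., Kametaka, Y., Yamagishi, H., Nagai, A. and Takemura, K. (2011). The best constant of Sobolev inequality corresponding to clamped boundary value problem. {\it Bound. Value Probl.} {\bf 2011}, Article ID 875057.
\item Xia, Y. (2009). A note on the backfitting estimation of additive models. arXiv:0903.3470.
\item Yoshida, T. and Naito, K. (2011). Asymptotics for penalized additive $B$-spline regression. arXiv:1104.5136.
\end{list}

\end{document}
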